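\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}

\title{Between forward and reverse martingales:\\ a sharp Ville inequality and the price of retuning PAC-Bayes bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-uniform PAC-Bayes bounds are usually derived from a forward supermartingale or from a reverse submartingale. We show that these are the endpoints of a continuum. Suppose that the forward and reverse drifts of a nonnegative process cancel when weighted by $1-\alpha$ and $\alpha$. If its relative steps are small, the process obeys Ville's inequality with constant essentially $1/|1-2\alpha|$, and this constant is optimal. The condition is preserved by mixtures, so it gives a master PAC-Bayes theorem containing that of Chugg, Wang and Ramdas. As a consequence, for i.i.d.\ data one may change the tuning parameter at every step and apply it to the entire sample. For polynomial schedules other than $t^{-1/2}$ this costs an additive constant, whereas forward and reverse martingales can be forced to pay a multiple of $\log t$. For general schedules near $t^{-1/2}$, we prove that the cost is finite if and only if an explicit occupation measure has bounded density. It follows that the lag in the known anytime bound for convex comparators cannot be removed.
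\end{abstract}

\section{Introduction}

A PAC-Bayes bound controls the risk of a randomized predictor by its empirical risk and its divergence from a prior \citep{catoni,alquier}. A growing literature makes such bounds hold at all sample sizes simultaneously \citep{balsubramani,haddouche,jang,rodriguez}. \citet{chugg} organized the subject around two kinds of process: forward supermartingales, following \citet{howard}, and reverse submartingales, following \citet{manole}. Each class is closed under mixtures, and each has its own form of Ville's inequality.

Each class also freezes something. In a forward argument, an observation keeps the tuning parameter it received on arrival. In a reverse argument, the product of the parameter and the sample size is held fixed. A learner would rather apply today's parameter to all the data seen so far, as a Gibbs posterior with a decaying learning rate does. We call this \emph{retuning}. Existing methods either pay a multiple of $\log t$ for it, or use a stale parameter and pay $\log\log t$. \citet{chugg} left open whether the resulting lag could be removed.

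We prove a maximal inequality for processes that lie between the two classes. It uses both filtrations at once, and its constant is sharp. The constant has a pole halfway between the forward and reverse cases, which is where the law of the iterated logarithm appears. We then use the inequality to find the price of retuning.

\subsection{Setting}

Let $Z_1,Z_2,\dots$ be i.i.d., and let $f(z,\theta)\in[0,1]$ be a measurable loss with parameter $\theta\in\Theta$. Write
\[
R(\theta)=\E f(Z_1,\theta),\qquad \hR_t(\theta)=\frac1t\sum_{i\le t}f(Z_i,\theta),\qquad X_i(\theta)=R(\theta)-f(Z_i,\theta).
\]
The prior $\nu$ is a data-free distribution on $\Theta$, and $\rho$ ranges over all distributions on $\Theta$. For fixed $t$ and $\lambda_t>0$, Catoni's bound says that with probability at least $1-\delta$, for all $\rho$,
\begin{equation}\label{eq:catoni}
\E_\rho[R-\hR_t]\le\frac{\lambda_t}{8}+\frac{\kl(\rho\|\nu)+\log y}{t\lambda_t},
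\end{equation}
where $y=1/\delta$. We ask how large $y$ must be for \eqref{eq:catoni} to hold for all $t\ge n$ at once, given a deterministic \emph{schedule} $(\lambda_t)$. We ask the same of the betting inequality
\begin{equation}\label{eq:bet}
\E_\rho\sum_{i\le t}\log\big(1+\lambda_tX_i(\theta)\big)\le\kl(\rho\|\nu)+\log y,
\end{equation}
from which Bernstein-type bounds follow \citep{jang}. Note that the parameter inside the sum is $\lambda_t$, not $\lambda_i$. We call $\log(y\delta)$ the \emph{overhead}.

\subsection{Contributions and Outline}

Our main result is Theorem~\ref{thm:ville}. It applies to a nonnegative process whose increments split into a forward part and a reverse part, one being at most $\beta<1$ times the other. It gives Ville's inequality with constant $(1+\beta)/(1-\beta)$, up to a factor that tends to one with the relative step size. No independence or Markov assumption is made. Theorem~\ref{thm:master} is the corresponding PAC-Bayes theorem.

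For $\lambda_t\propto t^{-\alpha}$ we obtain the overhead $\log(1/|1-2\alpha|)$, plus a term that vanishes with the initial parameter (Table~\ref{tab}). This is optimal (Theorem~\ref{thm:sharp}). For $0<\alpha<1/2$ it cannot be reached by dominating the process with a forward supermartingale, a reverse submartingale, or their sum (Proposition~\ref{prop:old}). Theorem~\ref{thm:local} treats general schedules near the pole and shows that a single fair coin decides whether the overhead is finite. Corollary~\ref{cor:lag} answers the question about the lag.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\emph{Method} & \emph{Parameter used at time $t$} & \emph{Overhead}\\\hline
Supermartingale \citep{chugg} & $\lambda_i$ on observation $i$ & $0$\\
Stitching \citep{chugg} & fixed at the last power of two & $O(\log\log t)$\\
Union bound \citep{rodriguez} & $\lambda_t$ & $O(\log t)$\\
Coin betting \citep{jang} & all values at once & $\frac12\log t+O(1)$\\
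Corollary~\ref{cor:bet} & $\lambda_t=\lambda(n/t)^\alpha$ & $\log\frac1{|1-2\alpha|}+O_\alpha(\lambda)$
\end{tabular}
\caption{Ways of letting the tuning parameter change with time.}\label{tab}
\end{table}

The closest work is that of \citet{chugg}, whose arXiv numbering we follow. \citet{ming} give a different extension of Ville's inequality, to demi-supermartingales, and use it to optimize the bet for one hypothesis at a fixed time. Their constant is one, so by Theorem~\ref{thm:sharp} their result cannot cover our processes.

Our proofs draw on several older ideas. Forward and backward drifts go back to \citet{nelson}. Combining forward and backward martingales to bound crossings by an energy is due to \citet{lyons}; see also \citet{kipnis}. Those are $L^2$ estimates for stationary reversible processes, whereas we need an $L^1$ estimate without stationarity. Our hypothesis is modeled on the differential subordination of \citet{burkholder}, which compares two martingales in one filtration. The lower bounds use the classical mixture change of measure \citep{robbins,lerche}.

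\textit{Outline.} Section~\ref{sec:background} gives definitions. Section~\ref{sec:general} proves the general inequality. Section~\ref{sec:power} treats polynomial schedules and Section~\ref{sec:local} general ones. Longer proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\textit{Notation.} The letter $C$ denotes a universal constant that may change from line to line. We use the Donsker--Varadhan formula in the form
\begin{equation}\label{eq:dv}
\log\E_\nu e^{h(\theta)}=\sup_\rho\big\{\E_\rho h(\theta)-\kl(\rho\|\nu)\big\}.
\end{equation}

Let $(\F_t)$ be an increasing and $(\cR_t)$ a decreasing sequence of $\sigma$-algebras. A process $(W_t)$ is \emph{two-sided adapted} if each $W_t$ is integrable and measurable with respect to both $\F_t$ and $\cR_t$. In our applications $\F_t=\sigma(Z_1,\dots,Z_t)$, and $\cR_t$ is the exchangeable $\sigma$-algebra $\mE_t$, generated by the symmetric functions of $Z_1,\dots,Z_t$ together with $Z_{t+1},Z_{t+2},\dots$. Any sequence of integrable symmetric statistics is then two-sided adapted.

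\begin{definition}
A \emph{splitting} of a two-sided adapted process $(W_t)_{t=n}^T$ is a decomposition
\[
W_{t+1}-W_t=\xi_t+\eta_t,\qquad n\le t<T,
\]
into integrable variables that are measurable with respect to both $\F_{t+1}$ and $\cR_t$. With the convention $\eta_{n-1}=\xi_T=0$, its \emph{drift} and \emph{mass} are
\[
D_t=\E[\xi_t\mid\F_t]+\E[\eta_{t-1}\mid\cR_t],\qquad m=\E W_n+\sum_{t=n}^T\E(D_t)_+ .
\]
A nonnegative process has \emph{$\epsilon$-steps} if $e^{-\epsilon}W_t\le W_{t+1}\le e^\epsilon W_t$ for all $t$.
\end{definition}

A supermartingale has a splitting with $\eta=0$ and $m=\E W_n$, where we take every $\cR_t$ to be the full $\sigma$-algebra. A reverse submartingale likewise has one with $\xi=0$ and $m=\E W_n$.

\section{A Ville Inequality for Two Filtrations}\label{sec:general}

\begin{theorem}[Two-sided Ville inequality]\label{thm:ville}
Let $(W_t)_{t=n}^T$ be nonnegative and two-sided adapted, with a splitting of mass $m$. Let $\beta\in[0,1)$, and suppose that either $|\eta_t|\le\beta|\xi_t|$ for all $t$, or $|\xi_t|\le\beta|\eta_t|$ for all $t$. If $\beta>0$, suppose also that $W$ has $\epsilon$-steps with $0<\epsilon<\log(1/\beta)$. Then for all $y>0$,
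\[
\Pr\Big(\max_{n\le t\le T}W_t\ge y\Big)\le\frac{1+\beta}{1-\beta}\cdot\frac{\kappa m}{y},
\]
where $\kappa=1$ if $\beta=0$, and $\kappa=e^\epsilon\big/\big(1-\epsilon/\log(1/\beta)\big)$ otherwise.
\end{theorem}

The case $\beta=0$ consists of the forward and reverse inequalities of Ville. For $\beta>0$ optional stopping is unavailable, since a first crossing is not a stopping time of the reverse filtration. The next lemma measures the resulting error.

\begin{lemma}[Crossing estimate]\label{lem:cross}
Let $(W_t)_{t=n}^T$ be nonnegative and two-sided adapted, with any splitting of mass $m$. Put $p=\Pr(\max_tW_t\ge y)$ and $I_t=\ind\{\min(W_t,W_{t+1})<y\}$. Then
\[
yp\le m+\sqrt{2pQ},
\]
both for $Q=\E\sum_tI_t\eta_t^2$ and for $Q=\E\sum_tI_t\xi_t^2$.
\end{lemma}

\begin{proof}
Write $\Gamma=m-\E W_n$. Sums below run over $n\le t<T$.

Let $\tau$ be the first time that $W_t\ge y$ (infinite if there is none), and set $h_t=\Pr(\tau\le t\mid\cR_t)$. Multiply $D_t$ by $\ind\{\tau>t\}$, take expectations, and add over $t=n,\dots,T$. This gives
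\[
\E\sum_t\big(\ind\{\tau>t\}\xi_t+(1-h_{t+1})\eta_t\big)\le\Gamma .
\]
Since $\eta_t$ is $\cR_t$-measurable, $\E[(1-h_t)\eta_t]=\E[\ind\{\tau>t\}\eta_t]$. Therefore
\begin{equation}\label{eq:stop}
yp\le\E W_{\tau\wedge T}\le m+\E\sum_t(h_{t+1}-h_t)\eta_t .
\end{equation}
We have $h_t=1$ on $\{W_t\ge y\}$, so $h_{t+1}-h_t=0$ when $I_t=0$. Also, $h_{t+1}-\E[h_t\mid\cR_{t+1}]=\Pr(\tau=t+1\mid\cR_{t+1})$, so
\begin{align*}
\E(h_{t+1}-h_t)^2&=\E h_t^2-\E h_{t+1}^2+2\E[h_{t+1}(h_{t+1}-h_t)]\\
&\le\E h_t^2-\E h_{t+1}^2+2\Pr(\tau=t+1).
\end{align*}
As $\E h_n^2\le\Pr(\tau=n)$, these terms sum to at most $2p$. Cauchy--Schwarz in \eqref{eq:stop} gives the first claim.

For the second, let $\tau$ instead be the last time that $W_t\ge y$ (equal to $n-1$ if there is none), and set $h_t=\Pr(\tau\ge t\mid\F_t)$. Multiplying $D_t$ by $\ind\{\tau\ge t\}$ gives $\E\sum_t(h_t\xi_t+\ind\{\tau>t\}\eta_t)\le\Gamma$. Now $\E[h_{t+1}\xi_t]=\E[\ind\{\tau>t\}\xi_t]$, and hence
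\[
yp\le\E W_{\tau\vee n}\le m+\E\sum_t(h_{t+1}-h_t)\xi_t .
\]
Again $h_{t+1}-h_t=0$ when $I_t=0$. This time $\E(h_{t+1}-h_t)^2\le\E h_{t+1}^2-\E h_t^2+2\Pr(\tau=t)$ and $\E h_T^2\le\Pr(\tau=T)$. We conclude as before.
\end{proof}

It remains to bound $Q$. The forward and reverse parts move the expectation of a convex function in opposite directions. If one dominates the other, the energy $Q$ must therefore be paid for out of the mass.

\begin{proof}[Proof of Theorem~\ref{thm:ville}]
If $\beta=0$, apply Lemma~\ref{lem:cross} with $Q=0$. Otherwise put $q=\log(1/\beta)/\epsilon>1$, and define
\[
\varphi(x)=\min\{1,(ye^\epsilon/x)^q\},\qquad G(w)=\int_0^w\varphi,\qquad \Phi(w)=\int_0^wG .
\]
Since $\int_0^\infty\varphi=\kappa y$, we have $0\le G\le\kappa y$ and $0\le\Phi(w)\le\kappa yw$. Let
\[
g_t=\Phi(W_{t+1})-\Phi(W_t)-G(W_t)\xi_t-G(W_{t+1})\eta_t .
\]
With $x_s=W_t+s(W_{t+1}-W_t)$, Taylor's formula gives
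\[
g_t=(\xi_t+\eta_t)(a\xi_t-b\eta_t),\qquad a=\int_0^1(1-s)\varphi(x_s)\,\d s,\qquad b=\int_0^1s\,\varphi(x_s)\,\d s .
\]
Along this segment $\varphi$ varies by a factor of at most $e^{q\epsilon}=1/\beta$, so $\beta\le a/b\le1/\beta$. If $I_t=1$, the segment lies in $[0,ye^\epsilon]$, so $a=b=1/2$ and $g_t=(\xi_t^2-\eta_t^2)/2$. Summing and taking expectations,
\begin{equation}\label{eq:energy}
\E\sum_{t<T}g_t=\E\Phi(W_T)-\E\Phi(W_n)-\sum_{t=n}^T\E[G(W_t)D_t].
\end{equation}

Suppose that $|\eta_t|\le\beta|\xi_t|$. Then $b|\eta_t|\le a|\xi_t|$, so $g_t\ge0$, and in fact $g_t\ge\frac{1-\beta^2}{2\beta^2}I_t\eta_t^2$. Because $\E W_T=\E W_n+\sum_t\E D_t$, the right side of \eqref{eq:energy} is at most
\[
\kappa y\,\E W_n+\sum_t\E\big[(\kappa y-G(W_t))D_t\big]\le\kappa ym .
\]
Suppose instead that $|\xi_t|\le\beta|\eta_t|$. Then $-g_t\ge\frac{1-\beta^2}{2\beta^2}I_t\xi_t^2$, and the right side of \eqref{eq:energy} is at least $-\kappa ym$.

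In both cases Lemma~\ref{lem:cross} applies with $Q\le\frac{2\beta^2}{1-\beta^2}\kappa ym$. If $m=0$ then $p=0$. Otherwise $x=yp/m$ satisfies
\[
x\le1+\frac{2\beta}{\sqrt{1-\beta^2}}\sqrt{\kappa x}.
\]
At $x_0=\kappa\frac{1+\beta}{1-\beta}$ the right side equals $1+x_0-\kappa\le x_0$. The right side divided by $x$ is strictly decreasing, so $x\le x_0$.
\end{proof}

For a PAC-Bayes bound we need a hypothesis that survives mixing. Given numbers $\alpha_t\in[0,1]$, the \emph{$\alpha$-splitting} of a process is
\[
\xi_t=(1-\alpha_t)(W_{t+1}-W_t),\qquad \eta_t=\alpha_t(W_{t+1}-W_t).
\]

\begin{theorem}[Master two-sided PAC-Bayes bound]\label{thm:master}
Let $c\in(0,1]$, and suppose that either $1-2\alpha_t\ge c$ for all $t$, or $2\alpha_t-1\ge c$ for all $t$. Let $(W_t(\theta))_{t\ge n}$ be a jointly measurable family of positive two-sided adapted processes with $\epsilon$-steps, where $0<\epsilon<2c$. Let $m_T(\theta)$ be the mass of the $\alpha$-splitting up to time $T$, and suppose that $\liminf_T\E_\nu m_T(\theta)\le m<\infty$. Then with probability at least $1-\delta$, for all $t\ge n$ and all $\rho$,
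\[
\E_\rho\log W_t(\theta)\le\kl(\rho\|\nu)+\log\frac m\delta+\log\frac{e^\epsilon}{c-\epsilon/2}.
\]
If $c=1$, the step condition and the last term can be dropped.
\end{theorem}

\begin{proof}
The mixture $\E_\nu W_t(\theta)$ has $\epsilon$-steps. The drift is linear in the process, so by Fubini's theorem and convexity the mixture has mass at most $\E_\nu m_T(\theta)$. Apply Theorem~\ref{thm:ville} with $\beta=(1-c)/(1+c)$, noting that $\log(1/\beta)\ge2c$. Then let $T\to\infty$ and use \eqref{eq:dv}.
\end{proof}

The choices $\alpha_t\equiv0$ and $\alpha_t\equiv1$ are the two halves of Theorem 3.1 of \citet{chugg}. As there, the conditions are checked for one $\theta$ at a time.

\section{PAC-Bayes Bounds via Retuning}\label{sec:power}

Throughout this section $n\ge1$, $\lambda>0$, $\alpha\in[0,1]\setminus\{1/2\}$, and
\[
c=|1-2\alpha|,\qquad \lambda_t=\lambda(n/t)^\alpha\quad(t\ge n).
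\]

\subsection{Bounds with constant overhead}

Fix $\theta$ and let $w_t(\gamma)=\prod_{i\le t}(1+\gamma X_i(\theta))$. Adding a fresh observation, or deleting a uniformly chosen one, gives
\begin{equation}\label{eq:loo}
\E[w_{t+1}(\gamma)\mid\F_t]=w_t(\gamma),\qquad
\E[w_{t-1}(\gamma)\mid\mE_t]=w_t(\gamma)-\frac\gamma t\,w_t'(\gamma).
\end{equation}
To first order, the forward and reverse drifts of $w_t(\lambda_t)$ are thus $-\alpha\lambda_tw_t'/t$ and $(1-\alpha)\lambda_tw_t'/t$. They cancel in the $\alpha$-splitting. Controlling the remainder gives the next two results, which are proved in Appendix~\ref{app:power}.

\begin{corollary}[Retuned betting bound]\label{cor:bet}
Let $\lambda\le c/3$. With probability at least $1-\delta$, inequality \eqref{eq:bet} holds for all $t\ge n$ and all $\rho$, with
\[
\log y=\log\frac1{c\delta}+\frac{17\lambda}c .
\]
\end{corollary}

Since $\log(1+x)\ge x-x^2/(2(1-|x|))$ for $|x|<1$, on the same event
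\[
\E_\rho[R-\hR_t]\le\frac{\lambda_t}{2(1-\lambda_t)}\,\E_\rho\frac1t\sum_{i\le t}X_i(\theta)^2+\frac{\kl(\rho\|\nu)+\log y}{t\lambda_t}.
\]

\begin{corollary}[Retuned Catoni bound]\label{cor:catoni}
There is a universal $C$ such that the following holds if $\alpha>1/4$ and $\lambda\le c/C$. With probability at least $1-\delta$, inequality \eqref{eq:catoni} holds for all $t\ge n$ and all $\rho$, with
\[
\log y=\log\frac1{c\delta}+C\Big(\frac\lambda c+\frac{\lambda^2\sqrt n}{4\alpha-1}\Big).
\]
\end{corollary}

At every time, this bound on $\E_\rho R$ is minimized by the ordinary Gibbs posterior, whose density with respect to $\nu$ is proportional to $\exp(-t\lambda_t\hR_t)$.

\subsection{Optimality}

A \emph{fair coin} is a hypothesis whose loss is uniform on $\{0,1\}$. For a fair coin, $S_t=2t(R-\hR_t)$ is a simple random walk. For any schedule we write
\[
U_t=S_t/\sqrt t,\qquad \sigma_t=\lambda_t\sqrt t/2,
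\]
so that $t\lambda_t(R-\hR_t)-t\lambda_t^2/8=\sigma_tU_t-\sigma_t^2/2$.

\begin{theorem}[The constant is sharp]\label{thm:sharp}
Fix $\alpha$, $y>0$ and $\iota>0$. There are $N$, $n$ and $\lambda$ with $\max(\lambda,\lambda^2\sqrt n)\le\iota$ and the following property. For $N$ independent fair coins under the uniform prior, with probability at least $1-e^{-1/(cy)}-\iota$, inequality \eqref{eq:catoni} fails for some $t\ge n$ and some $\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Taking $y$ large shows that the term $\log(1/c)$ in Corollary~\ref{cor:catoni} cannot be lowered. Every $c\in(0,1]$ is attained by some $\alpha>1/2$, so the factor $(1+\beta)/(1-\beta)$ in Theorem~\ref{thm:ville} is optimal for every $\beta$.

Next we show that these bounds do not come from a hidden dominating martingale.

\begin{proposition}\label{prop:old}
Let $\alpha\in(0,1/2)$ and $\lambda\le1$, and consider one fair coin. Let $(M_t)_{t\ge n}$ be a nonnegative supermartingale for $(\F_t)$, and $(N_t)_{t\ge n}$ a nonnegative reverse submartingale for $(\mE_t)$. Suppose that $w_t(\lambda_t)\le M_t+N_t$ for all $t\in[r,2r]$, where $r$ is sufficiently large. Then $\E M_n+\E N_n\ge c_\alpha\sigma_r$, where $c_\alpha>0$ depends only on $\alpha$.
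\end{proposition}

\begin{proof}
On $[r,2r]$, both $\lambda_t$ and $t\lambda_t$ change by a constant factor, at a rate of order $1/r$ on the logarithmic scale. We can therefore choose $J\ge2c_\alpha\sigma_r$ times $t_j$ for which the numbers $r\lambda_{t_j}$ are $20\sqrt r$-separated, and so are the numbers $t_j\lambda_{t_j}$. The events
\[
A_j=\{|S_r-r\lambda_{t_j}/2|<4\sqrt r\}\in\F_r,\qquad B_j=\{|S_{2r}-t_j\lambda_{t_j}/2|<4\sqrt r\}\in\mE_{2r}
\]
then form two families of pairwise disjoint sets. Under the measure with density $w_{t_j}(\lambda_{t_j})$, the steps are independent, the first $t_j$ have mean $\lambda_{t_j}/2$, and the rest have mean zero. By Chebyshev's inequality, $A_j\cap B_j$ has probability at least $1/2$ under this measure. Hence
\[
\frac J2\le\sum_j\E[M_{t_j}\ind_{A_j}+N_{t_j}\ind_{B_j}]\le\sum_j\E[M_r\ind_{A_j}+N_r\ind_{B_j}]\le\E M_n+\E N_n .\qedhere
\]
\end{proof}

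Domination thus costs an overhead of at least $(\frac12-\alpha)\log r-O(1)$ on $[r,2r]$ alone. Corollary~\ref{cor:bet} covers all times at constant cost.

\section{General Schedules}\label{sec:local}

We now allow $\sigma_t$ to rise, fall or stand still. Consider a schedule on $n\le t\le T$, where $T\le\infty$, such that
\begin{equation}\label{eq:regular}
2\le\sigma_t\le t^{1/10},\qquad |\sigma_{t+1}-\sigma_t|\le\sigma_t/t .
\end{equation}
Define its \emph{price} by
\[
\Pi=\sup\; y\,\Pr\Big(\sup_t\,\E_\nu\prod_{i\le t}\big(1+\lambda_tX_i(\theta)\big)>y\Big),
\]
where the outer supremum is over all $y>0$, data distributions, losses and priors. By \eqref{eq:dv}, $\log\Pi$ is the least overhead that makes \eqref{eq:bet} valid uniformly in time, for every problem and every $\delta$. For an integer $k\ge2$, define the \emph{local time}
\[
L_k=k\sum_{t:\lfloor\sigma_t\rfloor=k}\frac1t .
\]

\begin{theorem}[The price of a schedule]\label{thm:local}
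Under \eqref{eq:regular},
\[
\frac1C\Big(1+\sup_k\min\{L_k,e^{k^2/2}\}\Big)\le\Pi\le C\Big(1+\sup_kL_k\Big).
\]
Moreover, $\Pi$ is finite if and only if $\sup_kL_k$ is finite. If $\Pi$ is infinite, then it is already infinite for one fair coin.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. If also $\sigma_t\ge2\sqrt{\log\log t}$, then $L_k\le k(1+e^{(k+1)^2/4})\le Ce^{k^2/2}$. In that case $\Pi$ equals $1+\sup_kL_k$ up to universal constants. So the price is set by the largest local time, and not by their sum.

Corollary 5.1 of \citet{chugg} bounds a convex function of $(\hR_t,R)$ with overhead $\log(\zeta(2)\log_2^2(2t))$. It evaluates the tuning parameter and the moment generating function at $\bar t=2^{\lfloor\log_2t\rfloor}$. The authors note that they could not prove the statement with $t$ in place of $\bar t$.

\begin{corollary}\label{cor:lag}
That statement is false, even for one fair coin and the linear function $R-\hR_t$. The necessary overhead can be as large as $\frac1{10}\log n-C$ on $[n,2n]$.
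\end{corollary}

\begin{proof}
Take $\sigma_t\equiv k=\lfloor n^{1/10}\rfloor$ on $[n,2n]$, so that $L_k\ge k/2$. Use $t\lambda_t$ as the tuning parameter in their statement. The logarithmic moment generating function is $t\log\cosh(\lambda_t/2)\le\sigma_t^2/2$. The statement would therefore give, for all $x$,
\[
\Pr\big(\exists t\in[n,2n]:\sigma_tU_t-\sigma_t^2/2>x\big)\le Ce^{-x}\log^2n .
\]
By \eqref{eq:lower} below, for some $x$ the left side is at least $ke^{-x}/C$. This is a contradiction for large $n$.
\end{proof}

\section{Summary}

The two forms of Ville's inequality are the endpoints of one inequality, with sharp constant $1/|1-2\alpha|$. Its interior gives PAC-Bayes bounds that can be retuned at every step for a constant overhead. Near its pole, the overhead is governed by the local time of the schedule.

The results have limits. The schedules are deterministic, and the applications use i.i.d.\ data and bounded losses. We have not optimized the exponent $1/10$ in \eqref{eq:regular}. We also do not settle the overhead of optimizing $\lambda$ in hindsight at one fixed sample size, a question of \citet{langford} discussed by \citet{foong}.

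\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Corollaries~\ref{cor:bet} and~\ref{cor:catoni}}\label{app:power}

Fix $\theta$. Let $(\gamma_t)$ be a nonincreasing sequence in $(0,1/2]$, and put $W_t=w_t(\gamma_t)$ and $d_t=\gamma_t-\gamma_{t+1}$. We use the $\alpha$-splitting with $\alpha_t\equiv\alpha$. Since $|X_i|\le1$,
\begin{equation}\label{eq:steps}
|\log(W_{t+1}/W_t)|\le\frac{\gamma_n+td_t}{1-\gamma_n}.
\end{equation}

For $\gamma\le1/2$, let $Y_i=X_i/(1+\gamma X_i)$. Then $w_t'=w_t\sum_iY_i$ and $w_t''=w_t\sum_{i\ne j}Y_iY_j$. Under the measure with density $w_t(\gamma)$, the variables $Y_1,\dots,Y_t$ are independent and centered. By convexity, their variance is at most $\E(1+\gamma X_1)^{-1}\le(1-\gamma^2)^{-1}\le4/3$. Cauchy--Schwarz gives
\[
\E|w_t'(\gamma)|\le2\sqrt t,\qquad \E|w_t''(\gamma)|\le2t .
\]
By \eqref{eq:loo}, for $n<t<T$,
\[
D_t=(1-\alpha)\big[w_t(\gamma_{t+1})-w_t(\gamma_t)\big]+\alpha\Big[w_t(\gamma_t)-w_t(\gamma_{t-1})+\frac{\gamma_{t-1}}tw_t'(\gamma_{t-1})\Big].
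\]
Put $b_t=\alpha\gamma_{t-1}/t-(1-\alpha)d_t-\alpha d_{t-1}$. Expanding around $\gamma_t$,
\begin{equation}\label{eq:defect}
\E|D_t|\le2\sqrt t\,|b_t|+t\max(d_{t-1},d_t)^2+2\gamma_{t-1}d_{t-1}.
\end{equation}
At the endpoints, $\E|D_n|\le2\sqrt n\,d_n$ and $\E|D_T|\le2\sqrt T(d_{T-1}+\gamma_{T-1}/T)$.

\textit{Betting bound.} Take $\gamma_t=\lambda_t$. Then $d_t\le d_{t-1}\le\lambda_{t-1}/t$. By \eqref{eq:steps} we may use $\epsilon=3\lambda\le c$. Also $\E|D_n|\le\lambda$ and $\E|D_T|\to0$. The last two terms of \eqref{eq:defect} total at most $3\lambda d_{t-1}$, and so sum to at most $3\lambda^2\le\lambda$.

The function $v_s=\lambda_s/s$ is decreasing, and $d_t=\alpha\int_t^{t+1}v_s\,\d s$. So $d_t$, $d_{t-1}$ and $\alpha\lambda_{t-1}/t$ all lie in $[\alpha v_{t+1},\alpha v_{t-1}]$, whence $|b_t|\le v_{t-1}-v_{t+1}$. Summing by parts,
\[
\sum_{t>n}\sqrt t\,|b_t|\le\sqrt{n+1}\,v_n+\sqrt{n+2}\,v_{n+1}+\sum_{t\ge n+2}\frac{v_t}{\sqrt{t-1}}\le\frac{(\sqrt2+3)\lambda}{\sqrt n}.
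\]
Thus Theorem~\ref{thm:master} applies with $m=1+11\lambda$. Finally, $\epsilon\le c$ gives
\[
\log\frac{e^\epsilon}{c-\epsilon/2}\le\log\frac1c+\epsilon+\frac\epsilon c\le\log\frac1c+\frac{6\lambda}c .
\]

\textit{Catoni bound.} Let $g(x)=(1-e^{-x})/(1-R(1-e^{-x}))$, where $R=R(\theta)$. Hoeffding's lemma and convexity of the exponential give
\[
e^{xX_i-x^2/8}\le\frac{e^{-xf(Z_i,\theta)}}{1-R+Re^{-x}}\le1+g(x)X_i .
\]
It suffices to apply Theorem~\ref{thm:master} with $\gamma_t=g(\lambda_t)$. On $[0,1/3]$ the function $g$ is increasing and at most $1/2$. It has $g(0)=0$, and its first two derivatives are bounded uniformly in $R$. Consequently $d_t\le C\lambda_t/t$, we may take $\epsilon=C\lambda$, and
\[
b_t=\frac\alpha t\big(g(\lambda_t)-\lambda_tg'(\lambda_t)\big)+O(\lambda_t/t^2)=O(\lambda_t^2/t+\lambda_t/t^2).
\]
The last two terms of \eqref{eq:defect} are at most $C\lambda(d_{t-1}+d_t)$, and so sum to at most $C\lambda^2$. Since $\sum_{t>n}\lambda_t^2/\sqrt t\le2\lambda^2\sqrt n/(4\alpha-1)$, we may take $m=1+C\lambda+C\lambda^2\sqrt n/(4\alpha-1)$. \qed

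\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $B$ be a Brownian motion. Put $b(s)=(s^\alpha+s^{1-\alpha})/2$ and $\tau=\inf\{s\ge1/2:B_s>\sigma b(s)\}$. We first show that
\begin{equation}\label{eq:bm}
\liminf_{\sigma\to\infty}e^{\sigma^2/2}\,\Pr(\tau<2)\ge1/c .
\end{equation}
Under a new measure $\mathbb Q$, give $B$ a random Gaussian drift with mean $\sigma$ and variance $v=c^{-2}-1$. The likelihood ratio at time $s$ is
\[
M_s=(1+vs)^{-1/2}\exp\Big(\frac{B_s^2}{2s}-\frac{(B_s-\sigma s)^2}{2s(1+vs)}\Big).
\]
We have $\sqrt s\le b(s)\le(1+s)/2$. So on $[1/2,2]$, the difference $b(s)-s$ has the sign of $1-s$ and absolute value at least $|1-s|/3$. The $\mathbb Q$-law of $(B_s-\sigma s)_s$ does not depend on $\sigma$. It follows that under $\mathbb Q$ the variable $\sigma(\tau-1)$ is bounded in probability as $\sigma\to\infty$, and that $B_\tau=\sigma b(\tau)$ with probability tending to one.

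As $s\to1$,
\[
\frac{b(s)^2}s=1+\frac{c^2(s-1)^2}4+O(|s-1|^3),\qquad
\frac{(b(s)-s)^2}{s(1+vs)}=\frac{c^2(s-1)^2}4+O(|s-1|^3).
\]
Thus $e^{-\sigma^2/2}M_\tau\to c$ in $\mathbb Q$-probability. Since $\Pr(\tau<2)=\E_{\mathbb Q}[\ind\{\tau<2\}/M_\tau]$, Fatou's lemma proves \eqref{eq:bm}.

Now take $N$ large and $\sigma^2=2\log(Ny)$. Choose $\lambda$ so that $\sigma_t=\sigma(t/2n)^{1/2-\alpha}$. As $n\to\infty$ with $N$ fixed, both $\lambda$ and $\lambda^2\sqrt n$ tend to zero. A point mass has divergence $\log N$ from the prior, so it violates \eqref{eq:catoni} exactly when
\[
S_t/\sqrt{2n}>\sigma b(t/2n).
\]
By Donsker's theorem, the probability that a given coin does so for some $t\in[n,4n]$ has lower limit at least $\Pr(\tau<2)$. By independence, the probability that some coin does so has lower limit at least $1-e^{-N\Pr(\tau<2)}$. Finally, \eqref{eq:bm} gives $\liminf_NN\Pr(\tau<2)\ge1/(cy)$. \qed

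\subsection{Proof of Theorem~\ref{thm:local}: upper bound}\label{app:upper}

Here $w_t(\gamma)$ denotes the mixture $\E_\nu\prod_{i\le t}(1+\gamma X_i(\theta))$, which also satisfies \eqref{eq:loo}. By \eqref{eq:regular} we have $t\ge2^{10}$, and every $\gamma$ used below lies in $[0,1/4]$. Fix $y>0$ and put $H_t=w_{t+1}-w_t$. Then \eqref{eq:loo} reads
\begin{equation}\label{eq:H}
\E[H_t(\gamma)\mid\F_t]=0,\qquad (t+1)\E[H_t(\gamma)\mid\mE_{t+1}]=\gamma w_{t+1}'(\gamma).
\end{equation}
Define
\[
A_t(\gamma)=y\,\E\log\Big(1+\frac{w_t(\gamma)}y\Big)\in[0,1],\qquad
e_t(\gamma)=\E\frac{yH_t(\gamma)^2}{(y+w_t(\gamma))(y+w_{t+1}(\gamma))}.
\]
By \eqref{eq:H},
\begin{equation}\label{eq:A}
\gamma A_{t+1}'(\gamma)=(t+1)\,\E\Big[\frac{yH_t}{y+w_{t+1}}-\frac{yH_t}{y+w_t}\Big]=-(t+1)e_t(\gamma).
\end{equation}
In particular $a_t(\sigma)=A_t(2\sigma/\sqrt t)$ is nonincreasing in $\sigma$.

\textit{Step 1: $a_t$ is nearly independent of $t$.} Let $\gamma=2\sigma/\sqrt t$ and $r=H_t(\gamma)/(y+w_t(\gamma))$. Then $|r|\le\gamma w_t/(y+w_t)$ and $\E w_t=1$, so $y\E r^2\le\gamma^2$ and $y\E|r|^3\le\gamma^3$. Hence $e_t(\gamma)=y\E[r^2/(1+r)]=y\E r^2+O(\gamma^3)$, and
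\[
A_{t+1}(\gamma)-A_t(\gamma)=y\,\E\log(1+r)=-\tfrac12e_t(\gamma)+O(\gamma^3).
\]
Let $\gamma'=\gamma\sqrt{t/(t+1)}$. As the argument ranges over $[\gamma',\gamma]$, each product in the mixture $w_t$ changes by a factor $1+O(\gamma)$. So $r$ changes by $O(\gamma^2+\gamma/t)\,w_t/(y+w_t)$, and $e_t$ changes by $O(\gamma^3+\gamma^2/t)$. Integrating \eqref{eq:A} gives
\[
A_{t+1}(\gamma')-A_{t+1}(\gamma)=\tfrac12e_t(\gamma)+O(\gamma^3+\gamma^2/t).
\]
Adding the last two displays, $|a_{t+1}(\sigma)-a_t(\sigma)|\le C(1+\sigma)^3t^{-3/2}$. Thus $a_t$ converges to a nonincreasing function $a_\infty:[0,\infty)\to[0,1]$, and
\begin{equation}\label{eq:limit}
|a_t(\sigma)-a_\infty(\sigma)|\le C(1+\sigma)^3/\sqrt t .
\end{equation}

\textit{Step 2: shifted schedules.} For $u\in[-1,1]$, let $\gamma_t=2(\sigma_t+u)/\sqrt t$ and $W_t=w_t(\gamma_t)$. Write $p_u=\Pr(\exists t:W_t\ge y)$. Set
\[
\bar H_t=(t+1)\int_{\gamma_{t+1}}^{\gamma_t}H_t(\gamma)\frac{\d\gamma}\gamma,\qquad
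\xi_t=H_t(\gamma_t)-\bar H_t,\qquad \eta_t=\bar H_t-\E[\bar H_t\mid\mE_{t+1}].
\]
By \eqref{eq:H}, this is a splitting of $W$ with zero drift and mass one. Apply Lemma~\ref{lem:cross} on finite horizons, and use $\sqrt{2pQ}\le yp/2+Q/y$. We obtain $yp_u\le2+2Q_u/y$, where $Q_u=\E\sum_tI_t\eta_t^2$.

By \eqref{eq:regular}, $|\log(\gamma_{t+1}/\gamma_t)|\le C/t$. So $\bar H_t$ is the integral of $H_t$ against a signed measure of total variation at most $C$. Also, for $\gamma$ between $\gamma_t$ and $\gamma_{t+1}$, all the values $w_t(\gamma)$ and $w_{t+1}(\gamma)$ are within a factor $C$ of each other. In particular $I_t\le\ind\{W_{t+1}\le Cy\}$, and the latter indicator is $\mE_{t+1}$-measurable. Therefore
\[
\E[I_t\eta_t^2]\le\E\big[\ind\{W_{t+1}\le Cy\}\bar H_t^2\big]\le Cy\int_0^1e_t\big((1-s)\gamma_t+s\gamma_{t+1}\big)\,\d s .
\]
For fixed $s$, the argument of $e_t$ is affine in $u$ with slope at least $1/\sqrt t$. It lies between $2(\sigma_t-2)/\sqrt{t+1}$ and $2(\sigma_t+2)/\sqrt{t+1}$. Integrate over $u$, and use \eqref{eq:A} and then \eqref{eq:limit}:
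\begin{align*}
\frac1y\int_{-1}^1Q_u\,\d u&\le C\sum_t\frac{\sigma_t}t\big[a_{t+1}(\sigma_t-2)-a_{t+1}(\sigma_t+2)\big]\\
&\le C\sum_{k\ge2}L_k\big[a_\infty(k-2)-a_\infty(k+3)\big]+C\sum_t\sigma_t^4t^{-3/2}\\
&\le C\Big(1+\sup_kL_k\Big).
\end{align*}
In the last step, the brackets sum to at most $5$, and $\sigma_t^4t^{-3/2}\le t^{-11/10}$.

\textit{Step 3: removing the shift.} The function $\sum_{i\le t}\log(1+\gamma X_i(\theta))+t\gamma^2$ is convex on $[0,1/4]$. By H\"older's inequality, so is $\log w_t(\gamma)+t\gamma^2$. Hence for $u\in[0,1]$,
\[
\max_\pm w_t(\lambda_t\pm2u/\sqrt t)\ge e^{-4}w_t(\lambda_t).
\]
It follows that $\Pr(\sup_tw_t(\lambda_t)>e^4y)\le\int_{-1}^1p_u\,\d u\le C(1+\sup_kL_k)/y$. \qed

\subsection{Proof of Theorem~\ref{thm:local}: lower bound}\label{app:lower}

A constant loss shows that $\Pi\ge1$. Now consider one fair coin. With $\ell=\sigma_t/\sqrt t$, whenever $U_t\ge0$ we have
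\begin{equation}\label{eq:coin}
\log w_t(\lambda_t)=S_t\operatorname{artanh}\ell+\frac t2\log(1-\ell^2)\ge\sigma_tU_t-\frac{\sigma_t^2}2-1 .
\end{equation}
Along any infinite set of times, $\limsup U_t=\infty$ almost surely, by the central limit theorem and the zero-one law. So if some $L_k$ is infinite, then $\Pi=\infty$. By \eqref{eq:coin}, the remaining claims follow once we show that
\begin{equation}\label{eq:lower}
\Pr\Big(\exists t:\ U_t\ge0,\ \sigma_tU_t-\frac{\sigma_t^2}2\ge\frac{k^2}2-C\Big)\ge\frac1C\min\{L_ke^{-k^2/2},1\},
\end{equation}
whenever $k$ and $L_k<\infty$ both exceed a large universal constant.

Choose times $t_1<t_2<\cdots$ greedily, subject to $\lfloor\sigma_{t_j}\rfloor=k$ and $t_{j+1}\ge(1+1/k)t_j$. By \eqref{eq:regular}, $t_j\ge k^{10}$. Each interval $[t_j,(1+1/k)t_j)$ has harmonic sum at most $2/k$, so we get at least $L_k/2$ times. Attach to $t_j$ the window $[(1-8/k)t_j,(1+8/k)t_j]$, and discard the boundedly many times whose windows leave $[n,T]$. There remain $J\ge L_k/4$ times.

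On each window $|\sigma_t-k|\le C$. Let $\tau$ be the first time in any window at which $U_t\in[k,k+1/k]$. If $\tau<\infty$, then the event in \eqref{eq:lower} occurs.

Put $\zeta_j=k/\sqrt{t_j}$, and let $\mathbb Q_j$ have likelihood ratio $\exp(\zeta_jS_t-t\log\cosh\zeta_j)$ at time $t$. Under $\mathbb Q_j$, the variable $U_t$ has variance at most one. Its mean is $k-4+O(1/k)$ at the start of window $j$, and $k+4+O(1/k)$ at the end. By Chebyshev's inequality, $U$ crosses the level $k$ in that window with probability at least $1/2$. The overshoot is at most $1/\sqrt t\le1/k$, so $\mathbb Q_j(\tau<\infty)\ge1/2$.

Let $\mathbb Q$ be the average of the $\mathbb Q_j$, with likelihood ratio $M_t$. On $\{\tau<\infty\}$, put $s_j=\zeta_j\sqrt\tau$. Consecutive values of $s_j$ differ by a factor of at least $\sqrt{1+1/k}$. If $s_j\le5k$, then $s_j^4/\tau\le C$, and the $j$th term of $JM_\tau$ is at most
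\[
C\exp\big(k^2/2-(s_j-U_\tau)^2/2\big).
\]
The $s_j$ in $[k/2,5k]$ are $1/C$-separated, so they contribute at most $Ce^{k^2/2}$. There are at most $Ck\log k$ values in $[1/k,k/2]$, and each contributes at most $Ce^{3k^2/8}$. A term with $s_j<1/k$ is at most $e^2$. A term with $s_j>5k$ is at most one, because $\log\cosh\zeta\ge\zeta^2/3$ for $|\zeta|\le1$. Thus $JM_\tau\le C(e^{k^2/2}+J)$, and
\[
\Pr(\tau<\infty)=\E_{\mathbb Q}\big[\ind\{\tau<\infty\}/M_\tau\big]\ge\frac J{C(e^{k^2/2}+J)}.
\]
This proves \eqref{eq:lower}. \qed

\end{document}
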